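# Bayes-Optimal Prediction from Incomplete Data without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, the Bayes predictor is a different function for each missing pattern. Existing finite-sample guarantees either pay for the number of patterns or impose a model on the data. In this paper, we show that neither is necessary. Suppose that each record shows $m$ of $p$ covariates, each covariate takes $q$ values, and the distribution of the complete data is arbitrary. We first prove that the Bayes risk can be approached at the rate $(pq^m/n)^{1/4}$ under any missing-at-random mechanism. This rate is minimax optimal, even when the observed positions are uniformly random. For uniformly random positions, we then give an algorithm that reaches excess risk $\epsilon$ in time polynomial in $p$, $q^m$ and $1/\epsilon$. Hence Bayes-optimal prediction is possible in polynomial time exactly when $m=O(\log p)$, although the number of patterns can then be superpolynomial. The algorithm extends to independently missing entries and to Bayes-optimal imputation. For large $p$ it uses $\widetilde O(pq^{2m}/\epsilon^4)$ records, and for binary data we prove a matching lower bound for low-degree polynomial methods.

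## 1 Introduction

In recommendation, surveys and medical records, each individual shows only a few of many possible covariates, both in training and at prediction time. The natural benchmark is the Bayes predictor, which knows the data distribution and sees the same entries as the learner. It is a separate function for each missing pattern (Le Morvan et al., 2020). With $m$ visible entries out of $p$, there are $\binom pm$ such functions, and the pattern of a test record has typically never appeared in training.

Theoretical work on this problem is of two kinds. The first proves that imputation followed by a universal learner is consistent, without a rate (Le Morvan et al., 2021; Josse et al., 2024). The second obtains rates under a model. Ayme et al. (2022) treat predictors that are linear on each pattern, and their rate is governed by the number of likely patterns. Sell et al. (2024) assume a sparse ANOVA decomposition, and Ma et al. (2025) assume that the patterns fall into groups with similar regression functions. In collaborative filtering, Kleinberg and Sandler (2004) assume a mixture of a few well-conditioned components. Recently, Basteri et al. (2026) proposed fitting the observed marginals with a kernel density model.

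More is known about the related task of completing a moment tensor. Max-norm methods complete a $p\times p$ matrix with mean squared error of order $\sqrt{p/n}$ (Cai and Zhou, 2016), and two entries per record suffice to learn a low-rank second moment (Cao et al., 2023). For tensors of order $m$, Ghadermarzy et al. (2019) obtain a sample size linear in $p$, by a program for which no efficient algorithm is known. These results are the closest precedents for our statistical rate. Efficient general-purpose completion uses about $p^{m/2}$ entries, and there is evidence that this cannot be improved (Barak and Moitra, 2016).

The difficulty is that, without a model, there is no evident parameter shared between patterns. To our knowledge, the following question has remained open. *For an arbitrary data distribution, how many incomplete records, and how much computation, are needed to approach the Bayes risk? Must the exponent of $p$ grow with $m$?*

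We answer this question for categorical covariates. For fixed $q$, our results are as follows.

- Excess risk $\epsilon$ is attainable from $O(pq^m/\epsilon^4)$ records under any missing-at-random mechanism that shows at most $m$ entries.
- This sample size is necessary, up to a constant factor, for uniformly random patterns with $2\le m\le\sqrt p$ and small $\epsilon\ge p^{-1/2}$.
- For such patterns, an algorithm running in time $\mathrm{poly}(p,q^m,1/\epsilon)$ succeeds from $\widetilde O(pq^{2m}/\epsilon^4+q^{4m}/\epsilon^8)$ records.
- For $q=2$, low-degree polynomial methods need $\widetilde\Omega(p4^m/\epsilon^4)$ records, which matches the first term.

## 2 Notations and preliminaries

### 2.1 Notations

Let $[p]=\{1,\dots,p\}$ and $\mathcal X=\mathbb Z_q^p$ with $q\ge2$. For $s\subset[p]$, write $x_s$ for the restriction of $x$ to $s$. The symbol $\|\cdot\|$ is the Euclidean norm of the entries of a vector or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Standard basis vectors are written $e_i$. We set $\mathrm{sign}(0)=1$. Mutual information is $I(\cdot\,;\cdot)$ and the joint cumulant is $\kappa(\cdot,\dots,\cdot)$. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $m$ and $\log(p/\epsilon)$. Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive.

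### 2.2 Prediction with missing data

Let $(X,Y)$ have an arbitrary distribution $P$ on $\mathcal X\times\{\pm1\}$, and let $S\subset[p]$ be the random set of observed positions. The training set $\mathcal D_n$ consists of $n$ independent copies of the *record* $(S,X_S,Y)$. For a possibly randomized rule $h$, define
$$L(h)=\Pr\big(h(S,X_S)\ne Y\big),\qquad L^*=\min_h L(h),$$
where the minimum is over all rules. We consider two missing mechanisms, the second being a special case of the first.

**Assumption 1 (missing at random).** There is a function $g\ge0$, unknown to the learner, such that $\Pr(S=s\mid X,Y)=g(s,X_s)$. It satisfies $\sum_s g(s,x_s)=1$ for every $x\in\mathcal X$, and $g(s,\cdot)=0$ when $|s|>m$.

**Assumption 2 (uniform patterns).** The set $S$ is a uniformly random $m$-subset of $[p]$, independent of $(X,Y)$, and $2\le m\le\sqrt p$.

We use the standard plug-in inequality. Let $Q(o,y)$ be the probability mass function of an observation and a finite-valued target, and let $\widehat Q$ be any real function. Then
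$$\text{the rule } o\mapsto\arg\max_y\widehat Q(o,y)\text{ has excess error probability at most }\sum_{o,y}|\widehat Q(o,y)-Q(o,y)|.\tag{1}$$
Indeed, if the rule picks $\hat y$ instead of the best value $y^*$, then $Q(o,y^*)-Q(o,\hat y)$ is at most the sum of the errors at these two points.

## 3 Main results

### 3.1 Finite-sample analysis under general mechanisms

We begin by showing that the Bayes rules of all patterns have a short common description. Let $\mathcal H_K$ be the class of rules
$$h(s,v)=\mathrm{sign}\Big(\sum_{l=1}^K b_l\,\mathbf 1\{a_{l,s}=v\}\Big),\qquad (a_l,b_l)\in\mathcal X\times\{\pm1\}.$$
Such a rule stores $K$ complete labelled prototypes and takes a vote among those that agree with the visible entries. The next lemma follows from Maurey's sampling argument (Pisier, 1981).

**Lemma 3.1.** Under Assumption 1, every $P$ satisfies $\min_{h\in\mathcal H_K}L(h)-L^*\le\sqrt{q^m/K}$.

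Since $\log|\mathcal H_K|$ is only linear in $p$, empirical risk minimization gives the following bound.

**Theorem 3.1.** Under Assumption 1, let $\hat h$ minimize the training error over $\mathcal H_K$, where $K=\lceil\sqrt{nq^m/(p\log q)}\,\rceil$. Then, for every $P$,
$$\mathbb E L(\hat h)-L^*\le3\Big(\frac{pq^m\log q}{n}\Big)^{1/4}.$$

### 3.2 Minimax lower bound

We next show that the dependence on each of $p$, $m$ and $n$ is sharp. Fix an even integer $\lambda\ge2$, and set $K=\lambda q^{m-1}$ and $b_l=(-1)^l$. Let $A=(a_1,\dots,a_K)$ consist of independent uniform elements of $\mathcal X$.

Define $P_A$ as follows. With probability $1/2$, the pair $(X,Y)$ is uniform. Otherwise it equals $(a_l+t,b_l)$, where $l\in[K]$ and $t\in\mathbb Z_q$ are independent and uniform, and $t$ is added to every coordinate.

Let $\mathbb E_0$ denote the average over a uniform $m$-subset $s$ and a uniform $v\in\mathbb Z_q^s$. Put
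$$\xi_l(s,v)=\mathbf 1\{v-a_{l,s}\text{ is a constant vector}\},\qquad f_A=\frac1{2\lambda}\sum_{l=1}^K b_l\xi_l .$$
Under $P_A$ and Assumption 2, the likelihood ratio of a record $(s,v,y)$ against a uniform record is
$$\frac12+\frac1\lambda\sum_{l:\,b_l=y}\xi_l(s,v).\tag{2}$$
Consequently, for a fixed rule $h$,
$$\mathbb E[Yh(S,X_S)\mid A]=\mathbb E_0[hf_A],\qquad L(h)-L^*=\tfrac12\big(\mathbb E_0|f_A|-\mathbb E_0[hf_A]\big).\tag{3}$$

The first lemma measures the signal and the information in the sample. The second says that almost none of $f_A$ can be predicted until the sample carries a constant fraction of the entropy of $A$.

**Lemma 3.2.** We have $\mathbb E\,\mathbb E_0|f_A|\ge 1/(7\sqrt\lambda)$ and $I(A;\mathcal D_n)\le n/(2\lambda)$.

**Lemma 3.3.** For every $\delta>0$ there is $c=c(q,\delta)\in(0,1)$ with the following property. If $\lambda\le cp$ and $I(A;\mathcal D_n)\le cpK$, then $\bar f=\mathbb E[f_A\mid\mathcal D_n]$ satisfies $\mathbb E\,\mathbb E_0\bar f^2\le\delta/\lambda$.

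**Theorem 3.2.** There is $c_q\in(0,1)$, depending only on $q$, such that under Assumption 2 and for $1\le n\le c_qp^3q^m$,
$$\inf_{\hat h}\sup_P\big\{\mathbb EL(\hat h)-L^*\big\}\ge c_q\min\Big\{1,\Big(\frac{pq^m}{n}\Big)^{1/4}\Big\}.$$

For fixed $q$ and $p^{-1/2}\le\epsilon<c_q$, the minimax sample size is therefore $\Theta(pq^m/\epsilon^4)$, with constants independent of $m$. Some upper limit on $n$ is needed. When $m=2$, estimating each pattern separately gives the rate $\sqrt{p^2/n}$, which is smaller once $n\gg p^3$.

### 3.3 Learning in polynomial time

The estimator of Theorem 3.1 searches a class of exponential size. We now construct an efficient one.

It is convenient to work with *$m$-draw records*. Such a record shows $Y$ and the pairs $(i_k,X_{i_k})$ for $k=1,\dots,m$, where the positions $i_k$ are uniform, mutually independent and independent of $(X,Y)$. Define vectors in $\mathbb R^{pq}$ by
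$$u=p^{-1/2}\sum_{i=1}^pe_{(i,X_i)},\qquad z_k=\sqrt p\;e_{(i_k,X_{i_k})}.$$
Then $\|u\|=1$. Given $(X,Y)$, the $z_k$ are independent, with
$$\mathbb E[z_k\mid X,Y]=u,\qquad\mathbb E[z_kz_k^T\mid X,Y]\preceq I.\tag{4}$$
The probability mass function of an $m$-draw record is $p^{-m/2}T$, where
$$T=\mathbb E[u^{\otimes m}\otimes e_Y].$$

We compress $T$ one factor at a time. This is the tensor-train scheme of Oseledets (2011), in the implicit form that Liu and Li (2022) and Diakonikolas and Kane (2025) developed for models with a bounded number of components. See also Do and Dao (2026) for Gaussian location mixtures.

In our setting there is no such bound, and a compression step may discard almost all the variance. The following inequality shows that only the *largest* discarded eigenvalue matters.

**Lemma 3.4.** Let $v,w$ be random vectors on the same probability space, each of norm at most one, and let $\Pi$ be an orthogonal projection. Then
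$$\big\|\mathbb E[(I-\Pi)v\otimes w]\big\|^2\le\big\|(I-\Pi)\,\mathbb E[vv^T]\,(I-\Pi)\big\|_{\rm op}.$$

The matrix $\mathbb E[vv^T]$ has trace at most one. Keeping its top $R$ eigenvectors thus costs at most $1/R$, whatever the distribution.

**Algorithm 1.** The inputs are an integer $R\ge2$ and $m$-draw records with $m\ge2$. Let $r=\lfloor m/2\rfloor$. Let $\chi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ act on symmetric matrices through their eigenvalues. The algorithm builds matrices $B_j$ and the multilinear maps
$$\psi_1(z_1)=z_1,\qquad\psi_j(z_1,\dots,z_j)=B_{j-1}\psi_{j-1}(z_1,\dots,z_{j-1})\otimes B_1z_j .$$
The values of $\psi_j$ lie in $\mathbb R^{d_j}$, where $d_1=pq$ and $d_j\le R^2$ for $j\ge2$.

1. For $j=1,\dots,r$ in turn:
   - Take $n_j=\lceil2d_jR^2\log(2d_jR)\rceil$ fresh records.
   - For each, form $M=(\alpha\beta^T+\beta\alpha^T)/2$, with $\alpha=\psi_j(z_1,\dots,z_j)$ and $\beta=\psi_j(z_{j+1},\dots,z_{2j})$.
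   - Let $\widehat\Sigma_j$ be the average of $Rd_j\,\chi\big(M/(Rd_j)\big)$.
   - Let the rows of $B_j$ be orthonormal eigenvectors for the $\min(R,d_j)$ largest eigenvalues of $\widehat\Sigma_j$.
2. Define $\Phi(z_1,\dots,z_m)=B_r\psi_r(z_1,\dots,z_r)\otimes B_r\psi_r(z_{r+1},\dots,z_{2r})$, with the extra factor $B_1z_m$ when $m$ is odd.
3. Let $\widehat C$ be the average of $\Phi(z_1,\dots,z_m)\otimes e_Y$ over $R^4$ fresh records. The output is the implicitly stored tensor with entries
$$\widehat T[\omega_1,\dots,\omega_m,y]=\big\langle\Phi(e_{\omega_1},\dots,e_{\omega_m})\otimes e_y,\ \widehat C\big\rangle .$$

**Lemma 3.5.** For every $P$, Algorithm 1 satisfies $\mathbb E\|\widehat T-T\|^2\le8m/R$. It uses $O\big((pqR^2+mR^4)\log(pqR)\big)$ records and $\mathrm{poly}(p,q,m,R)$ time. Each entry of $\widehat T$ can be evaluated in time $O(mR^3)$.

**Theorem 3.3.** Under Assumption 2, let $\epsilon\in(0,1)$ and $R=\lceil64mq^m/\epsilon^2\rceil$. There is an algorithm that uses
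$$n=O\big((pqR^2+mR^4)\log(pqR)\big)$$
records, runs in time $\mathrm{poly}(p,q^m,1/\epsilon)$, and returns a randomized rule with $\mathbb EL(\hat h)-L^*\le\epsilon$ for every $P$. Each prediction takes time $O(mR^3)$.

Two remarks are in order. First, fix $q$ and $\epsilon<c_q$. Theorems 3.2 and 3.3 show that, under Assumption 2, time and sample size polynomial in $p$ suffice if and only if $m=O(\log p)$. Second, there is no conflict with the $p^{m/2}$ barrier for tensor completion. A record also gives unbiased estimates of all lower-order moments, and Step 1 uses them.

The method also covers entries that are missing independently at unequal rates, as well as imputation.

**Corollary 3.1.** Suppose that each entry $i$ is observed with known probability $\pi_i\le1/2$, independently of the other entries and of $(X,Y)$. Let $\mu=\sum_i\pi_i\ge1$ and $\epsilon\le1/2$. There is a constant $C_q$ such that $p\log(2p)(e^\mu/\epsilon)^{C_q}$ records, and time polynomial in that number, suffice for each of the following tasks, for every $P$.

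1. Predict $Y$ with expected excess risk at most $\epsilon$.
2. When all $\pi_i$ are equal, complete a new record $(S,X_S)$ so that the expected fraction of wrong entries is within $\epsilon$ of the best achievable with knowledge of $P$.

### 3.4 Can efficient methods reach the minimax sample size?

The leading term in Theorem 3.3 has $q^{2m}$ where the minimax sample size has $q^m$. We now show that low-degree polynomial methods cannot avoid this loss.

Let $q=2$, keep Assumption 2 and the random distribution $P_A$, and let the number of records be Poisson with mean $n$. A *score of degree $D$* is a real function $h(s,v)$ whose value at each $(s,v)$ is a polynomial of degree at most $D$ in the counts of the possible records. We normalize it by $\mathbb E\,\mathbb E_0h^2\le1$, a condition that every $\pm1$-valued rule also meets.

The next lemma is a Poisson version of the cumulant bound of Schramm and Wein (2022). We prove it with a dual certificate, in the manner of Sohn and Wein (2025).

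**Lemma 3.6.** Let $\Omega$ be finite and $\nu>0$. Let $t$ and $F_\omega\ge0$, for $\omega\in\Omega$, be bounded random variables. Given them, let the $N_\omega$ be independent Poisson variables with means $\nu(1+F_\omega)$. Then every polynomial $g$ of degree at most $D$ satisfies
$$\big(\mathbb E[t\,g(N)]\big)^2\le\mathbb E[g(N)^2]\sum_{d=0}^D\frac{\nu^d}{d!}\sum_{\omega_1,\dots,\omega_d}\kappa(t,F_{\omega_1},\dots,F_{\omega_d})^2 .$$

**Theorem 3.4.** Suppose that $D\ge1$, $2Dm^2\le p$ and $\zeta:=8D^3m^2n/(pK^2)\le1$. Then every normalized score of degree $D$ satisfies, on a new record,
$$\mathbb E[Yh(S,X_S)]\le\sqrt{\zeta K/p}\;\lambda^{-1/2}.$$

To interpret this bound, put $\epsilon=\lambda^{-1/2}$ and suppose $K=2^{m-1}/\epsilon^2\le p$. By Lemma 3.2 and Theorem 3.1, correlation $\epsilon/14$ is attainable from $O(p2^m/\epsilon^4)$ records. By Theorem 3.4, a score of degree $D$ needs $\Omega\big(p4^m/(m^2D^3\epsilon^4)\big)$ records to attain it.

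Even (2026) found the same threshold $n\approx pK^2/m^2$ for low-degree *clustering* of incomplete data with $K$ random centers. Theorem 3.4 is its counterpart for prediction. Theorem 3.3 shows that, for large $p$, no distribution requires substantially more records than this random one.

**Example 3.1.** Let $q=2$ and $m=\lfloor\frac13\log_2p\rfloor$, and fix a small $\epsilon$. There are $p^{\Theta(\log p)}$ missing patterns. The minimax sample size is $\Theta(p^{4/3})$. Our algorithm runs in polynomial time and uses $\widetilde O(p^{5/3})$ records, and scores of polylogarithmic degree need $\widetilde\Omega(p^{5/3})$.

## 4 Conclusions

We determined the minimax rate for approaching the Bayes risk from incomplete categorical data, with no assumption on the data distribution. The sample size is governed by $pq^m$ rather than by the number of patterns. We also gave an algorithm whose running time is polynomial in this quantity and in $1/\epsilon$.

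Some limitations remain. The efficient algorithm needs uniform patterns or independently missing entries, whereas Theorem 3.1 allows every missing-at-random mechanism. We do not claim that the additive term $q^{4m}/\epsilon^8$ is optimal. For $m>2$, we have not determined the rate when $n\gg p^3q^m$. Finally, Theorem 3.4 concerns polynomials, so it is only evidence about general polynomial-time algorithms.

## A Proofs

### A.1 Proofs of Section 3.1

#### A.1.1 Proof of Lemma 3.1

Let $\eta(s,v)=\mathbb E[Y\mathbf 1\{X_s=v\}]$. Assumption 1 gives
$$L(h)=\tfrac12-\tfrac12\sum_{s,v}g(s,v)h(s,v)\eta(s,v).$$
Draw $(a_1,b_1),\dots,(a_K,b_K)$ independently from $P$. Put $\hat\eta(s,v)=K^{-1}\sum_lb_l\mathbf 1\{a_{l,s}=v\}$ and $h=\mathrm{sign}\,\hat\eta\in\mathcal H_K$. Wherever $h\ne\mathrm{sign}\,\eta$ we have $|\eta|\le|\hat\eta-\eta|$. Hence
$$\mathbb EL(h)-L^*\le\sum_{s,v}g(s,v)\,\mathbb E|\hat\eta-\eta|(s,v)\le\sum_{s,v}g(s,v)\sqrt{\frac{\Pr(X_s=v)}K}\le\Big(\frac1K\sum_{s,v}g(s,v)\Big)^{1/2}.$$
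The last step uses the Cauchy–Schwarz inequality and $\sum_{s,v}g(s,v)\Pr(X_s=v)=1$.

Averaging $\sum_sg(s,x_s)=1$ over uniform $x$ gives $\sum_{s,v}g(s,v)q^{-|s|}=1$. Thus $\sum_{s,v}g(s,v)\le q^m$, and some realization of $h$ satisfies the claimed bound. ∎

#### A.1.2 Proof of Theorem 3.1

We may assume $n\ge pq^m\log q$, since otherwise the bound exceeds one. Then $K\le2\sqrt{nq^m/(p\log q)}$. Also $\log|\mathcal H_K|\le K\log(2q^p)\le2Kp\log q$. Hoeffding's maximal inequality gives
$$\mathbb EL(\hat h)-\min_{h\in\mathcal H_K}L(h)\le\sqrt{\frac{\log|\mathcal H_K|}{2n}}\le\sqrt{\frac{Kp\log q}n}.$$
Adding the bound of Lemma 3.1 gives at most $(1+\sqrt2)(pq^m\log q/n)^{1/4}$. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Lemma 3.2

For fixed $(s,v)$, the $\xi_l$ are independent Bernoulli variables with mean $\theta=q^{1-m}\le1/2$, and $K\theta=\lambda$. The variable $W=\sum_lb_l\xi_l=\sum_lb_l(\xi_l-\theta)$ has variance $\sigma^2=\lambda(1-\theta)\ge\lambda/2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality,
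$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{\lambda/10}.$$
Dividing by $2\lambda$ proves the first claim.

At every record, the likelihood ratio (2) has mean one and variance at most $1/(2\lambda)$ over $A$. Let $Q_A$ be the law of a record and $Q_0$ the uniform law. Then
$$I(A;\mathcal D_n)\le n\,\mathbb E\,\mathrm{KL}(Q_A\|Q_0)\le n\,\mathbb E\,\chi^2(Q_A\|Q_0)\le n/(2\lambda).\qquad∎$$

#### A.2.2 Proof of Lemma 3.3

Since $2\le\lambda\le cp$, taking $c$ small forces $p$ to be large. We use this fact throughout.

**Step 1: reduction to overlaps.** Extend $f_A$ to all $(i,v)\in[p]^m\times\mathbb Z_q^m$ by
$$f_A(i,v)=\frac1{2Kq}\sum_{l,t}b_l\prod_{k=1}^m q\,\mathbf 1\{v_k=a_{l,i_k}+t\}.$$
This agrees with the earlier definition when the $i_k$ are distinct. Under the uniform measure, that event has probability at least $1-\binom m2/p\ge1/2$.

Let $\langle\cdot,\cdot\rangle_*$ be the inner product under this uniform measure. Draw $A'$ from the posterior, conditionally independently of $A$ given $\mathcal D_n$. Then $A'$ has the same law as $A$, data processing gives $I(A;A')\le cpK$, and
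$$\mathbb E\,\mathbb E_0\bar f^2\le2\,\mathbb E\langle\bar f,\bar f\rangle_*=2\,\mathbb E\langle f_A,f_{A'}\rangle_* .$$

Define unit vectors and their overlaps by
$$w(a)=\sqrt{\tfrac{q}{p(q-1)}}\,\big(\mathbf 1\{a_i=x\}-1/q\big)_{i\in[p],\,x\in\mathbb Z_q},\qquad\rho(a,a')=\langle w(a),w(a')\rangle .$$
The fraction of coordinates on which $a$ and $a'$ agree is $\{1+(q-1)\rho(a,a')\}/q$. The inner product $\langle f_A,f_{A'}\rangle_*$ is a sum of terms that factor over the $m$ positions. Expanding the resulting $m$-th powers and using $q^m/K=q/\lambda$, we obtain
$$\mathbb E\,\mathbb E_0\bar f^2\le\frac q{2\lambda}\sum_{j=0}^m\beta_j\,\mathbb EG_j,\qquad G_j=\frac1{Kq}\sum_{l,l',t}b_lb_{l'}\,\rho(a_l,a'_{l'}+t)^j,\tag{A.1}$$
where $\beta_j=\binom mj(q-1)^jq^{-m}$. It suffices to show that $\sum_j\beta_j\mathbb EG_j\le2\delta/q$.

We have $G_0=0$ because $\sum_lb_l=0$, and $G_1=0$ because $\sum_tw(a+t)=0$. Clearly $|G_j|\le K$. Moreover,
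$$G_j=K^{-1}\langle U_j(A),U_j(A')\rangle,\qquad U_j(A)=\sum_lb_l\,q^{-1}\sum_tw(a_l+t)^{\otimes j}.$$
The tensor $U_j(A)$ has mean zero and is a sum of $K$ independent terms of norm at most one. Hence $\mathbb E\|U_j(A)\|^2\le K$, and so $\mathbb EG_j\le1$.

**Step 2: an information inequality.** For uniform $a$, the $p$ blocks of $w(a)$ are independent and centered, each of norm $p^{-1/2}$. Hoeffding's lemma gives
$$\mathbb Ee^{\langle w(a),x\rangle}\le e^{\|x\|^2/(2p)}\quad\text{for all }x\in\mathbb R^{pq}.\tag{A.2}$$
Let $\Pi$ be a projection of rank $k$. Apply (A.2) with $x=\sqrt{p/2}\,\Pi\gamma$, and average over a standard Gaussian vector $\gamma$. This yields
$$\mathbb E\exp\big(\tfrac p4\|\Pi w(a)\|^2\big)\le2^{k/2}.\tag{A.3}$$

Now suppose that $\varphi_A\ge0$ satisfies $\mathbb E_a\exp(\frac p4\varphi_A(a))\le e^B$ for every $A$. Apply the Donsker–Varadhan inequality to the joint law of $(A,A')$ against the product of its marginals. For each $t$, it gives
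$$\frac1K\,\mathbb E\sum_{l'}\varphi_A(a'_{l'}+t)\le\frac4{pK}\big\{I(A;A')+KB\big\}\le4c+\frac{4B}p.\tag{A.4}$$
Fix $m_0\ge100$ with $e^{-m_0/8}\le\delta/q$. We distinguish two cases.

**Step 3: the case $m\le m_0$.** Here $K\le cq^{m_0}p\le p$ for small $c$. Let $W$ be the matrix with rows $w(a_l)$. By (A.2), for fixed unit vectors $x,x'$ we have $\Pr(x^TWx'>\tau)\le e^{-p\tau^2/2}$. A union bound over $1/4$-nets of the two spheres, of sizes at most $9^K$ and $9^{pq}$, shows that $\|W\|_{\rm op}^2\le32q$ with probability at least $1-e^{-p}$.

Let $\varphi_A(a)$ be the squared norm of the projection of $w(a)$ onto the row space of $W$. By (A.3) we may take $B=K$. On the event above, every $j\ge2$ and every $a$ satisfy
$$\sum_l|\rho(a_l,a)|^j\le\|Ww(a)\|^2\le32q\,\varphi_A(a).$$
Thus (A.4) gives $\mathbb EG_j\le128q(c+cq^{m_0})+pe^{-p}$, which is at most $\delta/q$ for small $c$.

**Step 4: the case $m>m_0$.** The weights $\beta_j$ form a binomial distribution with mean at least $m/2$. Since $\mathbb EG_j\le1$, the terms with $j<m/4$ contribute at most $e^{-m/8}\le\delta/q$.

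Consider $j\ge m/4$. By (A.2), with probability at least $1-K^2e^{-p^{3/5}/2}$, we have $|\rho(a_l,a_{l'})|\le p^{-1/5}$ for all $l\ne l'$. Put $k=\lceil m/10\rceil$, so that $2k+2\le m/4$. For $p\ge q^{100}$,
$$Kp^{-k/5}\le p\,q^mp^{-m/50}\le1 .$$
On this event, Gershgorin's theorem bounds the norm of the Gram matrix of the vectors $w(a_l)^{\otimes k}$ by $2$. Therefore $\sum_l\rho(a_l,a)^{2k}\le2$ for every $a$, and
$$\sum_l|\rho(a_l,a)|^j\le2\varphi_A(a),\qquad\text{where }\varphi_A(a)=\max_l\rho(a_l,a)^2 .$$
By (A.3) with rank one, we may take $B=\log(\sqrt2K)$. Then (A.4) gives
$$\mathbb EG_j\le8c+\frac{8\log(\sqrt2K)}p+K^3e^{-p^{3/5}/2}.$$
Since $\log K\le\log p+\sqrt p\log q$, this is at most $\delta/q$ for small $c$.

In both cases $\sum_j\beta_j\mathbb EG_j\le2\delta/q$, and (A.1) proves the lemma. ∎

#### A.2.3 Proof of Theorem 3.2

Take $c$ from Lemma 3.3 with $\delta=1/196$. Let $\lambda$ be the smallest positive even integer with $\lambda^2\ge n/(2cpq^{m-1})$. Lemma 3.2 then gives $I(A;\mathcal D_n)\le cpK$.

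If $p\ge4/c$ and $n\le c^3p^3q^m/(2q)$, then $\lambda\le2+cp/2\le cp$. Both conditions follow from $1\le n\le c_qp^3q^m$ when $c_q$ is small enough. For the first, note that $p^3q^m$ is bounded when $p<4/c$, because $m\le\sqrt p$.

For any learner, Lemma 3.3 now gives
$$\mathbb E\,\mathbb E_0[\hat hf_A]=\mathbb E\,\mathbb E_0[\hat h\bar f]\le(\mathbb E\,\mathbb E_0\bar f^2)^{1/2}\le\frac1{14\sqrt\lambda}.$$
By (3) and Lemma 3.2, its excess risk averaged over $A$ is at least $1/(28\sqrt\lambda)$. The theorem follows from $\lambda\le2+\sqrt{qn/(2cpq^m)}$. ∎

### A.3 Proofs of Section 3.3

#### A.3.1 Proof of Lemma 3.4

Let $v^\perp=(I-\Pi)v$ and $\tau=\|\mathbb E[v^\perp v^{\perp T}]\|_{\rm op}$. For each coordinate $w_k$ of $w$ and each unit vector $x$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E[\langle x,v^\perp\rangle w_k]\big)^2\le\tau\,\mathbb Ew_k^2.$$
Hence $\|\mathbb E[v^\perp w_k]\|^2\le\tau\,\mathbb Ew_k^2$. Summing over $k$ proves the claim. ∎

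#### A.3.2 Proof of Lemma 3.5

We identify each multilinear map with the matrix that acts on the tensor product of its arguments. Products and tensor products of matrices with orthonormal rows have orthonormal rows. So all $\psi_j$ and $\Phi$ have orthonormal rows. By (4) and conditional independence, their values at distinct draws of a fresh record have conditional second-moment matrices $\preceq I$.

**Step 1: the compression matrices.** Condition on the batches used before stage $j$. Put $v_j=\psi_j(u,\dots,u)$ and $\Sigma_j=\mathbb E[v_jv_j^T]$, so that $\mathrm{tr}\,\Sigma_j\le1$. Given $X$, the vectors $\alpha$ and $\beta$ are independent with mean $v_j$. Hence $\mathbb EM=\Sigma_j$. For a unit vector $x$,
$$\mathbb E\|Mx\|^2\le\tfrac12\,\mathbb E\big[\|\alpha\|^2\langle\beta,x\rangle^2+\|\beta\|^2\langle\alpha,x\rangle^2\big]\le d_j .$$

We use Theorem 3.1 of Minsker (2018). If $M_1,\dots,M_n$ are i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EM_1^2\|_{\rm op}\le\sigma^2$, then for all $\theta,\tau>0$,
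$$\Pr\Big(\Big\|\frac1{n\theta}\sum_{i=1}^n\chi(\theta M_i)-\mathbb EM_1\Big\|_{\rm op}\ge\tau\Big)\le2d\exp\big(-n\theta\tau+n\theta^2\sigma^2/2\big).$$
Take $\sigma^2=d_j$, $\tau=1/R$ and $\theta=1/(Rd_j)$. Then $\|\widehat\Sigma_j-\Sigma_j\|_{\rm op}\le1/R$ with probability at least $1-1/R$.

Define
$$\tau_j=\|(I-B_j^TB_j)\Sigma_j(I-B_j^TB_j)\|_{\rm op}.$$
It is always at most one, and it is zero if $d_j\le R$. Otherwise, the $(R+1)$-th eigenvalue of $\Sigma_j$ is at most $1/R$. On the event above, Weyl's inequality bounds that of $\widehat\Sigma_j$ by $2/R$, and so $\tau_j\le3/R$. Therefore $\mathbb E\tau_j\le4/R$.

**Step 2: the bias.** Condition on all the $B_j$, and let $C=(\Phi\otimes I)T$. We pass from $T$ to $C$ by applying $B_1$ to each of the $m$ factors, and then $B_2,\dots,B_r$ in turn within each of the two halves. This takes $m+2(r-1)\le2m-2$ operations.

Just before an application of $B_j$, the current tensor has the form $\mathbb E[v_j\otimes w]$ up to the order of its factors. Here $w$ is a tensor product of vectors of norm at most one. By Lemma 3.4, the operation lowers the squared norm by
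$$\big\|\mathbb E[(I-B_j^TB_j)v_j\otimes w]\big\|^2\le\tau_j .$$
Summing over the operations gives
$$\mathbb E\|T-(\Phi^T\otimes I)C\|^2=\mathbb E\big[\|T\|^2-\|C\|^2\big]\le(8m-8)/R .$$

**Step 3: the variance.** Given $\Phi$, the average $\widehat C$ is unbiased for $C$. Since $\Phi$ has at most $R^3$ rows, each summand has expected squared norm at most $R^3$. Thus $\mathbb E\|\widehat C-C\|^2\le1/R$. As $\widehat T=(\Phi^T\otimes I)\widehat C$, the two errors are orthogonal, and their squares add to at most $8m/R$.

The number of records is $\sum_jn_j+R^4$. Every matrix that is diagonalized has order at most $\max(pq,R^2)$. Evaluating $\Phi$ at basis vectors requires $m$ columns of $B_1$ and at most $m$ products with matrices of size at most $R\times R^2$. This proves the resource bounds. ∎

#### A.3.3 Proof of Theorem 3.3

We first convert each training record into an $m$-draw record. Draw $m$ auxiliary positions independently and uniformly from $[p]$. Map their distinct values into $S$ by a uniformly random injection. The resulting positions are independent and uniform, and their entries are known. Run Algorithm 1 on the converted records.

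Given a test observation, list its entries in uniformly random order as $\omega_1,\dots,\omega_m$, and predict $\arg\max_y\widehat T[\omega_1,\dots,\omega_m,y]$. The random order does not change the Bayes risk.

On tuples with distinct positions, the ordered record has mass function $p^{m/2}T/\{p(p-1)\cdots(p-m+1)\}$. The denominator is at least $p^m/2$, and $T$ has $2(pq)^m$ entries. By (1), the Cauchy–Schwarz inequality and Lemma 3.5,
$$\mathbb EL(\hat h)-L^*\le2p^{-m/2}\sqrt{2(pq)^m}\;\mathbb E\|\widehat T-T\|\le8\sqrt{mq^m/R}\le\epsilon .\qquad∎$$

#### A.3.4 Proof of Corollary 3.1

Let $\delta=\epsilon/5$ and $\gamma_i=-\log(1-\pi_i)\in[\pi_i,2\pi_i]$.

**Conversion.** We convert every training and test record as follows.

1. Give an unobserved position zero hits. Give an observed position a Poisson$(\gamma_i)$ number of hits, conditioned to be positive. The numbers of hits are then independent Poisson$(\gamma_i)$ variables.
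2. Replace coordinate $i$ by $k_i=\lfloor p\gamma_i/\delta\rfloor$ identical copies.
3. Keep each hit with probability $k_i\delta/(p\gamma_i)$ and assign it to a uniform copy. List the kept hits in random order.

The number $J$ of kept hits is Poisson with mean at most $2\mu$. Given $J=j$, the result is a $j$-draw record in dimension $p'=\sum_ik_i\le2\mu p/\delta$. The expected number of discarded hits is at most $\delta$. If none is discarded, the original observation can be read from the new one. So the conversion raises the Bayes risk by at most $\delta$.

**Prediction.** Put $j_0=\lceil4\mu+\log(1/\delta)\rceil$. Then $\Pr(J>j_0)\le e^{-j_0}\mathbb Ee^J\le\delta$. Call $j\le j_0$ *frequent* if $\Pr(J=j)\ge\delta/(j_0+1)$. The other sizes have total probability at most $2\delta$.

Let $R=\lceil16(j_0+1)q^{j_0+1}/\delta^2\rceil$. Let $n_0\ge2p'qR^2$ be the record bound of Lemma 3.5 for dimension $p'$ and size $j_0+1$. For every size $2\le j\le j_0+1$, Algorithm 1 estimates the mass function from $n_0$ records with expected $\ell_1$ error at most $\sqrt{2q^j\cdot8j/R}\le\delta$. For $j\le1$, the empirical frequencies have expected error at most $\sqrt{2p'q/n_0}\le\delta$.

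Take $n=\lceil2n_0(j_0+1)^2/\delta\rceil$ records. By Chebyshev's inequality, any given size of probability at least $\delta/(j_0+1)^2$ occurs $n_0$ times or more, except with probability at most $2/n_0\le\delta$. Apply (1) separately for each frequent size. The total excess risk is at most $5\delta=\epsilon$.

**Imputation.** With equal rates, keep all hits and make no copies. The mean of $J$ then lies in $[1,2\mu]$. The expected fraction of wrong entries is the error probability at an independent uniform position. That position and its value form draw number $j+1$ of a record.

By (1), it therefore suffices to estimate the mass function of $(j+1)$-draw records, with a constant label, for each frequent $j$. For such $j$,
$$\Pr(J=j+1)\ge\frac{\Pr(J=j)}{j+1}\ge\frac{\delta}{(j_0+1)^2},$$
so the same choice of $n$ suffices.

Finally, $R\le(e^\mu/\epsilon)^{O_q(1)}$, which gives the stated sample size and running time. ∎

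### A.4 Proofs of Section 3.4

#### A.4.1 Proof of Lemma 3.6

Write $N=Z+W$. Here the $Z_\omega$ are independent Poisson$(\nu)$ variables, independent of $(t,F,W)$, and the $W_\omega$ are conditionally independent Poisson$(\nu F_\omega)$ variables. Define the Charlier polynomials $C_\alpha$ by
$$G_\tau(N)=\prod_\omega(1+\tau_\omega)^{N_\omega}e^{-\nu\tau_\omega}=\sum_\alpha\frac{\tau^\alpha}{\alpha!}C_\alpha(N).$$
Those with $|\alpha|\le D$ span the polynomials of degree at most $D$. The identity $\mathbb E[G_\tau(Z)G_{\tau'}(Z)]=e^{\nu\langle\tau,\tau'\rangle}$ shows that the $C_\alpha(Z)$ are orthogonal, with
$$\mathbb EC_\alpha(Z)^2=\alpha!\,\nu^{|\alpha|},\qquad\mathbb E[C_\alpha(Z)G_\tau(Z)]=(\nu\tau)^\alpha .$$

Let $\kappa_\alpha$ be the joint cumulant of $t$ and $\alpha_\omega$ copies of each $F_\omega$. Its generating function is
$$\sum_\alpha\kappa_\alpha\frac{\tau^\alpha}{\alpha!}=\frac{\mathbb E[te^{\langle\tau,F\rangle}]}{\mathbb E[e^{\langle\tau,F\rangle}]}.$$
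Put $V=\sum_{|\alpha|\le D}\kappa_\alpha C_\alpha(Z)/\alpha!$. Then
$$\mathbb E[t\,G_\tau(N)]=\mathbb E[te^{\nu\langle\tau,F\rangle}],\qquad\mathbb E[V G_\tau(N)]=\mathbb E[e^{\nu\langle\tau,F\rangle}]\sum_{|\alpha|\le D}\kappa_\alpha\frac{(\nu\tau)^\alpha}{\alpha!}.$$
These two power series agree through order $D$. Hence $\mathbb E[t\,g(N)]=\mathbb E[Vg(N)]$ whenever $\deg g\le D$. The lemma follows from the Cauchy–Schwarz inequality and $\mathbb EV^2=\sum_{|\alpha|\le D}\nu^{|\alpha|}\kappa_\alpha^2/\alpha!$. ∎

#### A.4.2 Proof of Theorem 3.4

Identify $\mathbb Z_2$ with $\{\pm1\}$, and write $a^J=\prod_{i\in J}a_i$. All sets $J$ below have even size. Then $\xi_l(s,v)=2^{1-m}\sum_{J\subset s}a_l^Jv^J$, and so
$$f_A(s,v)=\frac1{2K}\sum_{\emptyset\ne J\subset s}t_Jv^J,\qquad t_J=\sum_lb_la_l^J .$$
Let $\Omega$ be the set of possible records. By (2), the counts satisfy the hypothesis of Lemma 3.6 with $\nu=n/(2|\Omega|)$ and
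$$F_{(s,v,y)}=\sum_{J\subset s}\ \sum_{\sigma\in\{0,1\}}\Big(\frac1K\sum_lb_l^\sigma a_l^J\Big)v^Jy^\sigma .$$

Fix $J_0$ with $2\le|J_0|\le m$, and apply the lemma with $t=t_{J_0}$. The term $d=0$ vanishes because $\mathbb Et=0$.

For $d\ge1$, apply Parseval's identity in each argument $(v,y)$. Coefficients with $J=\emptyset$ are constants and contribute nothing to cumulants. Cumulants add over the independent vectors $a_l$. Writing $\pi(J)=\Pr(J\subset S)$, we obtain
$$\nu^d\sum_{\omega_1,\dots,\omega_d}\kappa(t,F_{\omega_1},\dots,F_{\omega_d})^2\le n^dK^{2-2d}\sum_{J_1,\dots,J_d\ne\emptyset}\kappa(a^{J_0},\dots,a^{J_d})^2\prod_{k=1}^d\pi(J_k),\tag{A.5}$$
where $a$ is uniform on $\{\pm1\}^p$.

Flipping one coordinate of $a$ shows that the cumulant on the right vanishes unless $J_0\triangle\cdots\triangle J_d=\emptyset$. By the moment–cumulant formula, its absolute value is at most $\sum_{\mathcal P}(|\mathcal P|-1)!\le(d+1)^d$, where $\mathcal P$ ranges over the partitions of $\{0,\dots,d\}$. The last sum in (A.5) is therefore at most
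$$(2D)^{2d}\,\mathbb E[a^{J_0}\Psi(a)^d],\qquad\text{where }\Psi(a)=\sum_{J\ne\emptyset}\pi(J)a^J .$$

The function $\Psi^d$ is symmetric in the coordinates. Its Fourier coefficient at $J_0$ is thus repeated $\binom p{|J_0|}\ge p^2/4$ times, and Parseval's identity gives
$$\mathbb E[a^{J_0}\Psi^d]\le(2/p)\,\|\Psi\|_{L^{2d}}^d .$$
Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\|\Psi\|_{L^k}^2\le\sum_J(k-1)^{|J|}\widehat\Psi(J)^2$ for $k\ge2$. For $|J|=j$ we have $\pi(J)=\binom mj/\binom pj\le(m/p)^j$. Using $2Dm^2\le p$,
$$\|\Psi\|_{L^{2d}}^2\le\sum_{j\ge2\text{ even}}\frac{(2Dm^2/p)^j}{j!}\le\Big(\frac{2Dm^2}p\Big)^2 .$$
Substituting these bounds in Lemma 3.6, every polynomial $g$ of degree at most $D$ satisfies
$$\big(\mathbb E[t_{J_0}g]\big)^2\le\mathbb E[g^2]\,\frac{2K^2}p\,(e^\zeta-1)\le\mathbb E[g^2]\,\frac{4\zeta K^2}p .$$

Finally, let $h_{s,J}$ be the Fourier coefficient of $h(s,\cdot)$ at $J$. It is a polynomial of degree at most $D$ in the counts. Each $s$ has $2^{m-1}$ even subsets, so the Cauchy–Schwarz inequality and the normalization of $h$ give
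$$\mathbb E[Yh(S,X_S)]=\frac1{2K}\,\mathbb E_s\sum_{\emptyset\ne J\subset s}\mathbb E[h_{s,J}\,t_J]\le\sqrt{\frac\zeta p}\;\mathbb E_s\sum_{J\subset s}(\mathbb Eh_{s,J}^2)^{1/2}\le\sqrt{\frac{\zeta\,2^{m-1}}p}.$$
Since $2^{m-1}=K/\lambda$, this is the claimed bound. ∎
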